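# The minimal time of approximation by flows in higher dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long a flow with bounded controls must run to realise a given smooth invertible map. This time is the idealised depth of a residual network. Let $R$ bound finitely many derivatives of the target and the Lipschitz constant of its inverse. In dimension $d\ge4$ we show that time $O(\log R)$ always suffices, at every accuracy and without auxiliary coordinates. This order is optimal. It holds for every architecture whose layers generate the smooth vector fields with bounded weights, including one ReLU neuron per layer. In the plane, the minimal time lies between $W/2$ and $C(1+W)\log R$, where $W$ is the winding of the derivative of the target, and both bounds are attained up to constants. Dimension three remains open.

## 1. Introduction

A residual network updates its state by $z\mapsto z+\Delta t\,f(z)$, with $f$ drawn from a family $\mathcal F$ fixed by the architecture. For small steps it is modelled by the control system

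$$\dot z(t)=f_t(z(t)),\qquad f_t\in\mathcal F,\quad 0\le t\le T,$$

in which $T$ replaces the depth. Such flows are universal approximators under weak assumptions [2, 3], but density does not tell us what a given target costs. For polynomials, that information comes from the theorems of Jackson and Bernstein.

Cheng, Li, Lin and Shen [1] posed the corresponding problem for flows: determine the least horizon $\mathbf C_{\mathcal F}(\psi)$ within which $\psi$ can be approximated to every accuracy. They identified it with a sub-Finsler distance, and for ReLU layers on an interval they found

$$\mathbf C_{\mathcal F}(\psi)=\|\log\psi'\|_{\mathrm{TV}}. \tag{1.1}$$

On Euclidean domains of higher dimension, they showed that smooth targets take finite time once the dimension is doubled.

This leaves an exponential gap. The natural paths from the identity to $\psi$ give upper bounds polynomial in the derivatives of $\psi$, while Grönwall's inequality gives a logarithmic lower bound. By (1.1), polynomial growth is the truth on the line. We close the gap in the plane and in every dimension $d\ge4$.

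Quantitative constructions for neural ODEs [3–5] bound the time or the number of switches in terms of the accuracy. Related costs for functions and measures appear in [6, 7]. Closest to our problem, Bartlett, Evans and Long [8] factor smooth bi-Lipschitz maps into near-identity maps along the path $\psi(tz)/t$, which leads to polynomial bounds. Teshima et al. [9] factor diffeomorphisms into maps that change one coordinate, without bounding the number of factors. Freedman and He [10] showed that planar spirals need many factors of small distortion, and our lower bound by the winding is a form of their observation. The large-scale geometry of diffeomorphism groups in dimension one is studied in [11].

Informally, our argument runs as follows. With a second coordinate available, the oscillation measured by (1.1) costs only its logarithm, and so does any map that changes a single coordinate. It remains to count how many such maps a target needs. In the plane, the count is governed by the imaginary part of the complex logarithm of the derivative. In dimension at least four, a commutator identity reduces the problem to straightening arcs, and the count is bounded.

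Several ingredients are borrowed. Conjugation by dilations, fragmentation and commutators with a displacement are standard in the study of diffeomorphism groups [12, 13]. The planar factorisation uses Smale's homotopy of direction fields [14] and a longest-path time function as in [15]. It is a smooth counterpart of the use of spirality in morphing orthogonal drawings [16]. We also use the idea of bounded factorisation of matrix functions [17] and Palais's extension argument [18].

## 2. Problem formulation and main results

### 2.1. Notations

Let $B$ be the closed unit ball of $\mathbb R^d$, with $d\ge2$. Points are written $z=(x,y)\in\mathbb R\times\mathbb R^{d-1}$, and products of maps are compositions. For an embedding $\psi$, put $L(\psi)=\max\{\operatorname{Lip}\psi,\operatorname{Lip}\psi^{-1}\}$.

A *coordinate map* is an orientation-preserving diffeomorphism of $\mathbb R^d$ that changes only one coordinate. It is a *shear* if it adds to that coordinate a function of the others.

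### 2.2. Formulation and main results

A *control family* is a symmetric set $\mathcal F$ of $1$-Lipschitz vector fields on $\mathbb R^d$. Let $\mathcal A_{\mathcal F}(T)$ be the set of finite compositions of their flows with total time at most $T$. Following [1], define

$$\mathbf C_{\mathcal F}(\psi)=\inf\{T:\ \psi\text{ is a uniform limit on }B\text{ of maps in }\mathcal A_{\mathcal F}(T)\}.$$

Nothing is required of the approximants outside $B$.

**Definition 2.1.** The family $\mathcal F$ has *order* $m\ge1$ if, for some $c_0>0$, every field with $\|v\|_{C^m(B)}\le c_0$ is a uniform limit on $B$ of convex combinations of elements of $\mathcal F$.

The single neurons $w\operatorname{ReLU}(a\cdot z+b)$ with $|w|,|a|,|b|\le1$ have order $m=\lfloor d/2\rfloor+3$. Indeed, a $C^m$ field has an extension with $\int(1+|\xi|^2)|\hat v|\le C\|v\|_{C^m}$, and this integral controls the total weight of a ReLU representation [6]. The cut-off ReLU family of [1], after symmetrising and rescaling, has the same order.

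A *target* is an orientation-preserving $C^{m+1}$ embedding $\psi:B\to B$. Its size is

$$R(\psi)=2+\|\psi\|_{C^{m+1}(B)}+\operatorname{Lip}(\psi^{-1}).$$

**Theorem 2.1.** *Let $d\ge4$ and let $\mathcal F$ have order $m$. There is $C=C(d,m,c_0)$ such that every target satisfies*

$$\log L(\psi)\le\mathbf C_{\mathcal F}(\psi)\le C\log R(\psi).$$

A *planar target* is a $C^{m+1}$ diffeomorphism of $\mathbb R^2=\mathbb C$ equal to the identity outside $B$. Take the continuous branch of $\log\partial_x\psi$ that vanishes outside $B$, and define the *winding*

$$W(\psi)=\|\operatorname{Im}\log\partial_x\psi\|_\infty .$$

**Theorem 2.2.** *Let $d=2$ and let $\mathcal F$ have order $m$. There are $c,C>0$ with the following properties.*

1. *Every planar target satisfies*
$$\max\{\tfrac12W(\psi),\log L(\psi)\}\le\mathbf C_{\mathcal F}(\psi)\le C\,(1+W(\psi))\log R(\psi).$$
2. *For all $R\ge C$ and $0\le w\le R^c$, some planar target with $R(\psi)\le R$ and $W(\psi)\le w$ has $\mathbf C_{\mathcal G}(\psi)\ge c(1+w)\log R$ for every control family $\mathcal G$.*
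3. *There are planar targets $\psi_n$ with $R(\psi_n)\le Cn^{m+1}$ and $\mathbf C_{\mathcal F}(\psi_n)\asymp W(\psi_n)\asymp n$.*

In both theorems, the bound by $\log L$ holds because maps in $\mathcal A_{\mathcal F}(T)$ are $e^T$-bi-Lipschitz. The other assertions are proved in Sections 4 and 5.

### 2.3. Implications for approximation theory

When $\mathcal F$ is the unit ball of $C^m(\mathbb R^d)$, Grönwall's inequality bounds the derivatives of order $1,\dots,m$ of a time-$T$ flow by $Ce^{CT}$. For $d\ge4$, Theorem 2.1 therefore gives a Bernstein and a Jackson inequality that differ by one derivative:

$$c\log\big(\|\psi\|_{C^m}+\operatorname{Lip}\psi^{-1}\big)-C\le\mathbf C_{\mathcal F}(\psi)\le C\log\big(2+\|\psi\|_{C^{m+1}}+\operatorname{Lip}\psi^{-1}\big).$$

In the plane, time $\log R$ is insufficient for every architecture. Up to a logarithmic factor, the cost is the winding, which does not depend on $\mathcal F$.

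These results concern the horizon, that is, the total weight of the network. They do not bound the number of switches, and the constants depend on $d$.

## 3. The minimal time: maps that change one coordinate

### 3.1. Moderate maps and short words

From now on $R\ge2$ is a parameter. The letter $C$ denotes a constant that may change from line to line. It may depend on $d,m,c_0$ and on constants introduced earlier, but not otherwise on $R$ or on the maps considered.

**Definition 3.1.** A number is *moderate* if its modulus is at most $R^C$. A smooth map $f$ on Euclidean space is *moderate* if $\|f\|_{C^j(R^AB)}\le R^{C(A,j)}$ for all $A,j$. A *moderate diffeomorphism* preserves orientation and is moderate together with its inverse.

**Definition 3.2.** A *block* is the time-$t$ map, with $t\le C\log R$, of a continuous time-dependent field satisfying $\|v_s\|_{C^m(B)}\le1$. It is defined at the points whose trajectories stay in $B$. A *word of length* $q\ge1$ is a composition

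$$L_q\,g_q\,L_{q-1}\cdots L_1\,g_1\,L_0$$

of blocks $g_i$ and moderate affine diffeomorphisms $L_i$. A map is *short on* $K$ if it equals on $K$ a word of length at most $C$. A moderate diffeomorphism is *short* if it is short on $R^AB$ for each $A$.

Short diffeomorphisms are closed under inverses and products of boundedly many factors. They include the moderate affine diffeomorphisms.

**Lemma 3.1.** *If $\psi:B\to B$ is a word of length $q$, then $\mathbf C_{\mathcal F}(\psi)\le Cq\log R$.*

*Proof.* Approximate the field of a block, uniformly on $B$, by a piecewise constant family in $c_0^{-1}\operatorname{conv}\mathcal F$. By Grönwall's inequality and the Lie–Trotter formula, a block of duration $t$ is a uniform limit of maps in $\mathcal A_{\mathcal F}(t/c_0)$.

Each affine factor $z\mapsto Az+b$ takes the relevant subset of $B$ into $B$. To realise it, contract by $\lambda=R^{-C}$, apply the two polar factors of $A$ by linear flows, translate by $\lambda b$, and dilate by $1/\lambda$. For small $\lambda$ the trajectories stay in $B$, and the time is at most $C\log R$. Approximations of successive factors can be composed because their Lipschitz constants do not depend on the accuracy. ∎

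**Lemma 3.2.**

1. *There is $\varepsilon_0>0$ such that $\|h-\mathrm{Id}\|_{C^m(B)}\le\varepsilon_0$ implies that $h$ is short on $B$ and $h(B)\supset\frac12B$.*
2. *Moderate shears are short.*
3. *Let $\phi$ be a moderate diffeomorphism and $K=R^AB$. There is $C_0$, depending only on $A$ and the constants of $\phi$, such that if $g$ is short on $2K$ and $\|g-\phi\|_{C^m(2K)}\le R^{-C_0}$, then $\phi$ is short on $K$.*

*Proof.* (1) Extend $h-\mathrm{Id}$ to a $C^m$-small field $v$ supported in $2B$. The path $\mathrm{Id}+tv$ has the $C^m$-small velocity $v\circ(\mathrm{Id}+tv)^{-1}$, so it gives a block after rescaling $2B$ to $B$. The inclusion follows because $\mathrm{Id}+v$ is a diffeomorphism close to the identity.

(2) The map $(x,y)\mapsto(\lambda x,R^{-A}y)$ conjugates the shear by $f(y)$ to the shear by $\lambda f(R^Ay)$. Take $\lambda=R^{-C}$ and use (1).

(3) After rescaling $2K$ to $B$, the map $h=\phi^{-1}g$ satisfies (1). On $K$ we have $\phi=gh^{-1}$. ∎

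### 3.2. Coordinate maps take logarithmic time

**Proposition 3.1.** *For $d\ge2$, every moderate coordinate map is short.*

We first treat maps of one variable. We then expand a general coordinate map in the other variables on thin tubes, and store all the expansions side by side on one line. A commutator removes the errors between the tubes.

*Proof.* **Step 1: maps of one variable.** Let $\kappa$ be a moderate diffeomorphism of $\mathbb R$. We show that $(x,y)\mapsto(\kappa(x),y)$ is short. Only one other coordinate is used, so take $y\in\mathbb R$. Fix $K=R^AB$ and apply in turn

$$y\leftarrow x+\varepsilon y,\qquad x\leftarrow x+\kappa(y)-y,\qquad y\leftarrow y-\kappa^{-1}(x),\qquad y\leftarrow y/\varepsilon .$$

These are shears and affine maps. With $p=x+\varepsilon y$, their composition is

$$(x,y)\mapsto\Big(\kappa(p)-\varepsilon y,\ \ y\int_0^1(\kappa^{-1})'(\kappa(p)-s\varepsilon y)\,ds\Big).$$

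This is within $\varepsilon R^C$ of $(\kappa(x),y/\kappa'(x))$ in $C^m(2K)$, with $C$ independent of $\varepsilon\le1$. Taking $\varepsilon$ to be a large negative power of $R$, Lemma 3.2(3) shows that the latter map is short.

It remains to realise $(x,y)\mapsto(x,\kappa'(x)y)$. Choose a moderate $\Lambda$ with $4/\Lambda\le\kappa'\le\Lambda/4$ for $|x|\le3R^A$. On $[0,1]$, the time-$\log\Lambda$ map of $\dot y=y(1-y)$ is

$$E(y)=\frac{\Lambda y}{1+(\Lambda-1)y}.$$

On a moderate part of the slab $0\le y\le1$, it is an affine conjugate of a block. The function $b=(\sqrt{\Lambda/\kappa'}-1)/(\Lambda-1)$ takes values in $[1/\Lambda,1/2]$ and satisfies $E'(b)=\kappa'$. Hence, for $\varepsilon=R^{-C}$,

$$y\mapsto\varepsilon^{-1}\big(E(b(x)+\varepsilon y)-E(b(x))\big)$$

is short on $2K$, being a product of two shears, two dilations and $E$. It approximates $\kappa'(x)y$ in $C^m(2K)$ as before, and Lemma 3.2(3) applies again.

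**Step 2: localisation.** Let $\phi(x,y)=(\phi_y(x),y)$, to be realised for $|x|,|y|\le\ell=R^A$. Choose a cut-off $\eta$ equal to one on $[-\ell,\ell]$ and supported in $[-2\ell,2\ell]$. Put

$$v(x,y)=\phi_y(0)+\int_0^x\eta(s)\big(\phi_y'(s)-1\big)\,ds.$$

Replace $\phi_y(x)$ by $x+\eta_1(x)\eta_2(y)v(x,y)$. Here $\eta_2$ is a cut-off equal to one for $|y|\le\ell$, and $\eta_1$ equals one on $[-2\ell,2\ell]$ and decays slowly enough that $|\eta_1'\eta_2v|\le1/2$. This gives a moderate coordinate map supported in a moderate ball, with the required values.

After a dilation we may thus assume that $\phi$ is supported in $B$. It suffices to show that $\phi$ is short on $B$.

**Step 3: expansion in $y$.** For a function $u$ on $\mathbb R$ and $\Lambda\ge1+2\|u\|_\infty$, set

$$G(x)=\int_0^x\frac{ds}{\Lambda+u(s)},\qquad P_u^t(x)=G^{-1}(G(x)+t)-\Lambda t. \tag{3.1}$$

This is the flow of $\Lambda+u$ followed by a translation. Thus $P_u^t(x)=x+tu(x)+O(t^2)$, and $P_u^t(x)$ depends only on the values of $u$ within $2\Lambda|t|$ of $x$.

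Fix an integer $k$, to be chosen in terms of $d$ and $m$. For $p\in\mathbb R^{d-1}$, start with $F_0(\tau)=\phi_p$ and define inductively

$$\phi_{p+\tau}F_{j-1}(\tau)^{-1}=\mathrm{Id}+\sum_{|\alpha|=j}\tau^\alpha u_{p,\alpha}+O(|\tau|^{j+1}),\qquad
F_j(\tau)=\Big(\prod_{|\alpha|=j}P^{\tau^\alpha}_{u_{p,\alpha}}\Big)F_{j-1}(\tau).$$

The Taylor coefficients $u_{p,\alpha}$ are supported in $[-1,1]$ and are moderate uniformly in $p$. For each $\alpha$, use the same $\Lambda$ for all $p$. Write $F^p=F_k$. Then $F^p(\tau)$ and $\phi_{p+\tau}$ agree to order $k$ at $\tau=0$, as do their inverses. For $|\tau|\le R^{-C}$, all their derivatives in $(x,\tau)$ have moderate bounds.

**Step 4: simultaneous realisation.** Choose a smooth $\chi\ge0$ supported in $(-\frac34,\frac34)^{d-1}$ whose integer translates sum to one. Let $N$ be a large power of $R$. Split $N^{-1}\mathbb Z^{d-1}$ into its $2^{d-1}$ parity classes $Z_i$. Within a class, the cubes

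$$Q_p=p+N^{-1}[-\tfrac34,\tfrac34]^{d-1}$$

are at least $1/(2N)$ apart.

Fix $i$. Give the points $p\in Z_i$ with $|p|\le3$ distinct moderate addresses $a_p\in100\mathbb N$. Let $\Theta$ equal $a_p+\phi_p(\cdot-a_p)$ on each $[a_p-1,a_p+1]$ and the identity elsewhere. Put $u_\alpha=\sum_pu_{p,\alpha}(\cdot-a_p)$. Choose moderate functions $a(y)$ and $\tau(y)$ equal to $a_p$ and $y-p$ on $Q_p$. Define a coordinate map $g_i$ by

$$x\mapsto\Big(\prod_{1\le|\alpha|\le k}P_{u_\alpha}^{\tau(y)^\alpha}\Big)\Theta\big(x+a(y)\big)-a(y),$$

with the factors ordered as in Step 3. By (3.1), $g_i$ is a bounded product of moderate shears and maps of one variable, so it is short. For $y\in Q_p$ and $|x|\le20$, it acts as $F^p(y-p)$.

**Step 5: a commutator.** Define

$$T_i(x,y)=\Big(x+4\sum_{p\in Z_i}\chi(N(y-p)),\ y\Big).$$

The product $T$ of these shears is translation by $4e_1$. Since $T^{-1}(2B)$ misses the support of $\phi$,

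$$\phi=\phi T\phi^{-1}T^{-1}=\Big(\prod_i\phi T_i\phi^{-1}\Big)T^{-1}\quad\text{on }2B. \tag{3.2}$$

Let $g=(\prod_i g_iT_ig_i^{-1})T^{-1}$, which is short. Starting from $2B$, the partial products stay in $|x|\le10$, $|y|\le2$. In this region, if $y$ lies outside the cubes of class $i$, both $g_iT_ig_i^{-1}$ and $\phi T_i\phi^{-1}$ are the identity. If $y\in Q_p$, we compare conjugation by $F^p(y-p)$ with conjugation by $\phi_y$. Taylor's theorem and the chain rule give

$$\|g-\phi\|_{C^m(2B)}\le R^{C(k)}N^{C_1-k},$$

with $C(k)$ independent of $N$. The exponent $C_1$ depends only on $d$ and $m$. Indeed, powers of $N$ are lost only by differentiating the Taylor remainder at most $m$ times and the $T_i$ at most $m+1$ times. Choose $k>C_1$, then choose $N$, and apply Lemma 3.2(3). ∎

We shall use Hadamard's theorem: a $C^1$ map of $\mathbb R^d$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism.

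**Corollary 3.1.** *Let $\phi$ be a moderate map with $\|D\phi\|\le R^C$ and $\xi\cdot D\phi\,\xi\ge R^{-C}|\xi|^2$ everywhere. Then $\phi$ is short. In particular, this holds if $\|D\phi-I\|\le1/2$.*

*Proof.* The map $(\phi_1,\dots,\phi_j,z_{j+1},\dots,z_d)$ has a block triangular Jacobian with inverse bounded by $R^C$. It is therefore a moderate diffeomorphism. These maps lead from the identity to $\phi$, and consecutive ones differ by a coordinate map. ∎

## 4. The minimal time: the planar case

### 4.1. The upper bound

We join the coordinates $(x,y)$ to the components of $\psi$ by a chain of functions with transverse gradients. The following lemma supplies each function with polynomial bounds.

**Lemma 4.1.** *Let $\alpha:\mathbb R^2\to\mathbb R$ be $K$-Lipschitz, $K\ge1$, and constant outside $2B$. There is a smooth $u$ such that $\nabla u$ makes an angle at most $1/5$ with $e^{i\alpha}$, and*

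$$|\nabla u|\ge\tfrac1{20},\qquad |u(0)|\le CK,\qquad \|D^ju\|_\infty\le C_jK^{j+1}\quad(j\ge1).$$

*Proof.* After a rotation, $V=e^{i\alpha}$ equals $e_1$ outside $2B$.

No closed oriented polygon can make an acute angle with $V$ everywhere. Otherwise there would be a simple such polygon. Its tangent turns by $\pm2\pi$ and stays acute to $V$, also while turning at a vertex. Then $V$ would have nonzero degree along it, which is impossible since $\alpha$ is continuous.

Put $\omega=1/10$ and $r=\omega/(100K)$. Call a polygonal path *admissible* if its edges make angles less than $\pi/2-\omega$ with $V$ at all their points. For an admissible path parametrised by length, we claim that

$$t'\ge t+r\quad\Longrightarrow\quad|\gamma(t')-\gamma(t)|\ge\omega r/10. \tag{4.1}$$

Write $p=\gamma(t)$, $q=\gamma(t+r)$ and $p'=\gamma(t')$. Then $(q-p)\cdot V(p)\ge\omega r/2$. If (4.1) fails, every $z\in[p',q]$ satisfies

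$$(q-p')\cdot V(z)\ge\omega r\big(\tfrac12-\tfrac1{10}-\tfrac1{50}\big)>0.$$

Following $\gamma$ from $q$ to $p'$ and returning along this segment gives a forbidden closed polygon.

Cover $2B$ by $CK^2$ sets of diameter less than $\omega r/10$. By (4.1), an admissible path has length at most $CK$ inside $2B$. Define

$$v(z)=\sup\{\gamma(0)\cdot e_1+\sin\omega\cdot\operatorname{length}(\gamma):\ \gamma\text{ is admissible and ends at }z\},$$

allowing the constant path. Outside $2B$ we have $\dot\gamma\cdot e_1\ge\sin\omega$. Hence $0\le v(z)-z\cdot e_1\le CK$. The function $v$ is lower semicontinuous, since admissibility is an open condition on the last vertex.

Let $u$ be the mollification of $v$ at radius $r$. It satisfies the stated upper bounds. Suppose that a unit vector $e$ makes an angle at most $\pi/2-2\omega$ with $V(z)$. For $|z'-z|\le r$ and $0<t\le r$, the segment $[z',z'+te]$ is admissible, so

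$$v(z'+te)\ge v(z')+t\sin\omega.$$

Thus $\nabla u(z)\cdot e\ge\sin\omega$ for all such $e$, which gives the remaining assertions. ∎

*Proof of the upper bound in Theorem 2.2(1).* Let $R=R(\psi)$. Mollify $\psi$ with an even kernel at scale $R^{-C}$. This gives a moderate diffeomorphism $\Psi$ supported in $2B$, with $W(\Psi)\le W(\psi)+1$. Its $C^{m+1}$ norm and inverse Lipschitz constant are at most $CR$, independently of the small scale. We may therefore assume that $\Psi^{-1}\psi$ satisfies Lemma 3.2(1).

Let $\alpha$ be the continuous argument of $\nabla\Psi_1$ vanishing outside $2B$. It is $R^C$-Lipschitz. If $\theta$ is the rotation angle in the polar decomposition of $D\Psi$, then both $-\alpha$ and $\arg\partial_x\Psi$ are within $\pi/2$ of $\theta$. Hence $\|\alpha\|_\infty\le W(\Psi)+\pi$.

Let $q$ be the least multiple of four with $q-1\ge4\|\alpha\|_\infty$. Put

$$\alpha_j=\frac{j\pi}2+\frac{j-1}{q-1}\alpha\qquad(1\le j\le q).$$

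Set $u_0=x$, $u_1=y$, $u_q=\Psi_1$ and $u_{q+1}=\Psi_2$. The gradients of $u_1$ and $u_q$ have directions $e^{i\alpha_1}$ and $e^{i\alpha_q}$. For $1<j<q$, obtain $u_j$ from $\alpha_j$ by Lemma 4.1.

For $1\le j<q$, the oriented angle from $\nabla u_j$ to $\nabla u_{j+1}$ differs from $\pi/2$ by at most $1/4+2/5$. By Hadamard's theorem, the maps $U_j=(u_j,u_{j+1})$ are moderate diffeomorphisms, uniformly in $j$, with $U_0=\mathrm{Id}$ and $U_q=\Psi$.

Each $U_jU_{j-1}^{-1}$ has the form $(x,y)\mapsto(y,f(x,y))$, so it is a coordinate map followed by a quarter turn. By Proposition 3.1 it is short on $U_{j-1}(2B)$, uniformly in $j$. Thus $\psi$ is a word of length at most $Cq$ on $B$, and Lemma 3.1 gives the bound. ∎

### 4.2. The lower bounds

*Proof of the lower bound in (1), and of (3).* Along a flow $\varphi_t$ of $1$-Lipschitz fields, the argument of $\varphi_t(z+he_1)-\varphi_t(z)$ changes at rate at most one. At time $T$, its oscillation as a function of $z$ is thus at most $2T$. Pass to the limit $\psi$ on the convex set where $z,z+he_1\in B$, and then let $h\to0$. This gives $W(\psi)\le2\mathbf C_{\mathcal F}(\psi)$.

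For a smooth $\beta$ supported in $[\frac14,\frac34]$ with range $[0,1]$, let

$$\psi_n(z)=z\,e^{2\pi in\beta(|z|)}. \tag{4.2}$$

Its derivative is a linear shear followed by rotation through $2\pi n\beta$, so $|W(\psi_n)-2\pi n|\le\pi$. For fixed $\beta$ we have $R(\psi_n)\le Cn^{m+1}$ and $\mathbf C_{\mathcal F}(\psi_n)\le n\mathbf C_{\mathcal F}(\psi_1)$. This proves (3). ∎

For (2) we use many nested twists. At least one of their annuli must remain thin, and a thin annulus can only be twisted slowly.

*Proof of (2).* Let $k$ be large and even, and put $r_j=\frac14+\frac j{2k}$ for $0\le j\le k$. In (4.2), let $\beta(r_j)$ be alternately $0$ and $1$, with $\|\beta\|_{C^l}\le C_lk^l$. Then $R(\psi_n)\le(Cnk)^{m+1}$. We claim that

$$\mathbf C_{\mathcal G}(\psi_n)\ge cn\log k\qquad(12\le n\le k^{1/5}). \tag{4.3}$$

Let $T>\mathbf C_{\mathcal G}(\psi_n)$. We may assume $2(T+1)^2<k^{1/2}$, since otherwise $T$ already exceeds the required bound. Put $h=\frac15\log k$ and $J=\lceil T/h\rceil$. Sample approximating flows at $J+1$ equally spaced times, normalise them to fix the origin, and apply Arzelà–Ascoli. We obtain $e^T$-bi-Lipschitz homeomorphisms $\Phi_i$ of the plane such that $\Phi_0=\mathrm{Id}$, $\Phi_J=\psi_n$ on $B$, and $\Phi_{i+1}\Phi_i^{-1}$ is $e^h$-bi-Lipschitz.

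**Step 1: an annulus stays thin.** Let $D_{ij}=\operatorname{diam}\Phi_i(r_jB)$. Let $g_{ij}$ be the distance between the images under $\Phi_i$ of the circles of radii $r_{j-1}$ and $r_j$. Then

$$D_{ij}\ge D_{i,j-1}+2g_{ij},\qquad D_{ik}\le3e^{2T}D_{i0}.$$

For each $i$, at most $(2+2T)k^{1/2}$ indices $j$ can therefore have $g_{ij}>k^{-1/2}D_{i,j-1}$. Since $J\le T+1$, some $j$ satisfies

$$g_{ij}\le k^{-1/2}D_{i,j-1}\qquad(0\le i<J). \tag{4.4}$$

Fix the annulus $A=\{r_{j-1}\le|z|\le r_j\}$.

**Step 2: measuring its twist.** A *crossing* is a simple arc in $A$ from the inner to the outer circle, meeting them only at its ends. Its *twist* is the increment of $\arg z/2\pi$ along it.

If two twists differ by at least two, the union of the crossings contains a loop that is essential in $A$. Indeed, the order of their endpoints in the universal cover forces a lift of one crossing to meet two different lifts of the other.

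Call a crossing *$i$-straight* if $\Phi_i$ maps it to a segment. Every loop in a union of two segments is contractible there. Hence the twists of two $i$-straight crossings differ by at most two.

**Step 3: the twist changes slowly.** Take the $i$-straight crossing given by a shortest segment between the boundary curves of $\Phi_i(A)$. By (4.4), its image under $\Phi_{i+1}$ lies in a disc of diameter at most

$$2e^hg_{ij}\le2e^{2h}k^{-1/2}D_{i+1,j-1}<D_{i+1,j-1}.$$

The chord joining the ends of this image lies in the same disc and contains the image of an $(i+1)$-straight crossing. An essential loop in the union of these two images would surround $\Phi_{i+1}(r_{j-1}B)$, which is too large for the disc. So the two twists differ by at most two.

A radial segment is $0$-straight with twist zero. Its preimage under $\psi_n$ is $J$-straight with twist $\pm n$. Consequently $n\le4J+2$, and (4.3) follows.

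For $w\ge26\pi$, take $n=\lfloor w/2\pi\rfloor-1$ and $k\asymp R^{1/(3m+3)}$. For $w<26\pi$, fix a smooth $f$ supported in $B$ with $\max\partial_xf=1$, and take

$$\psi(x,y)=\big(x-(1-R^{-1/2})f(x,y),\ y\big).$$

This map has $W(\psi)=0$ and $L(\psi)\asymp R(\psi)\asymp R^{1/2}$. ∎

## 5. The minimal time: dimension four and higher

We return to the commutator (3.2). A conjugate $\psi T_i\psi^{-1}$ depends only on the restriction of $\psi$ to the tubes supporting $T_i$. Lemma 5.1 matches $\psi$ by a short map very near the axes of these tubes. Lemma 5.2 lets us shrink the tubes into that neighbourhood.

Until the proof of Theorem 2.1, $\psi$ is a moderate diffeomorphism supported in $B$.

### 5.1. Matching the target near segments

**Lemma 5.1.** *Let $d\ge4$, and let $P$ be an $R^{-C}$-separated subset of $\{|y|\le2\}$. Some short diffeomorphism agrees with $\psi$ on an $R^{-C'}$-neighbourhood of $[-7,7]\times P$.*

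*Proof.* Choose distinct moderate addresses $a_p\in100\mathbb N$, and write $I_s=\bigcup_p[a_p-s,a_p+s]$. On $I_9$, define $\gamma_0(a_p+x)=(x,p)$ and $\gamma_1=\psi\gamma_0$. Each curve $\gamma=\gamma_l$ has moderate derivatives and satisfies

$$|\gamma(t)-\gamma(t')|\ge R^{-C}|t-t'|. \tag{5.1}$$

**Step 1: straightening the curves.** The direction of $(\gamma(t)-\gamma(t'))/(t-t')$, extended to the diagonal, is $R^C$-Lipschitz on each of the moderately many squares forming $I_9\times I_9$. The secant directions and their negatives are therefore covered by $R^C\varepsilon^{-2}$ balls of radius $\varepsilon$.

Since $\dim S^{d-1}\ge3$, some direction is at distance at least $R^{-C}$ from all of them. Rotate it to $e_1$. The projection $\bar\gamma$ onto the last $d-1$ coordinates then still satisfies (5.1).

There is a moderate function $F$ with $F(\bar\gamma(t))=t-e_1\cdot\gamma(t)$ on $I_8$. To construct it, fix $t_0\in I_8$. By (5.1), a ball of radius $R^{-C}$ about $\bar\gamma(t_0)$ meets the curve only at parameters close to $t_0$. There the function $t\mapsto\bar\gamma(t)\cdot\bar\gamma'(t_0)$ has an inverse with moderate derivatives. This defines $F$ on the ball, and a partition of unity at the same scale joins the local definitions.

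The shear by $F$ makes the first coordinate of the curve equal to $t$. Another $d-1$ shears, by functions of that coordinate, make the others zero. We obtain short maps $g_0,g_1$ with $g_l\gamma_l(t)=te_1$ on $I_8$.

The map $\phi=g_1\psi g_0^{-1}$ fixes $I_8\times\{0\}$ pointwise, and there

$$D\phi=\begin{pmatrix}1&b(t)^{\mathsf T}\\0&A(t)\end{pmatrix},\qquad\det A>0.$$

The functions $b$, $A$ and $A^{-1}$ have moderate derivatives.

**Step 2: factoring the normal derivative.** Write $A=OS$ in polar form. We claim that $O$ is a bounded product of matrices $\exp K(t)$, where $K$ is skew-symmetric, has moderate derivatives, and satisfies $\|K\|\le\pi$.

Suppose that $O$ takes values in $SO(n)$ with $n\ge3$. The curves $v(t)=O(t)e_n$ have moderate total length, so they stay $R^{-C}$ away from some unit vector $-w$. With $\cos\vartheta=v\cdot w$, put

$$K=\frac{\vartheta}{\sin\vartheta}\,(vw^{\mathsf T}-wv^{\mathsf T}).$$

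Then $K$ has the required bounds and $(\exp K)w=v$. Removing $\exp K$ and a constant rotation reduces $O$ to a function with values in $SO(n-1)$.

We eventually reach a rotation through an angle $\theta(t)$ in a fixed plane. Since $d-1\ge3$, we may regard it as a rotation of $\mathbb R^3$. It is the product of the half-turns about $(1,0,0)$ and $(\cos\frac\theta2,\sin\frac\theta2,0)$. Both have the required form, however large $\theta$ is. This proves the claim.

Thus $A$ is a bounded product of matrices $M(t)$ whose symmetric parts are at least $R^{-C}I$, namely $S$ and the matrices $\exp(K/4)$. Extend each from $I_{7.5}$ to $\mathbb R$ by convex interpolation with the identity within $I_8$. Replacing the coordinates of $y$ one at a time factors $(t,y)\mapsto(t,M(t)y)$ into $d-1$ moderate coordinate maps. These maps are therefore short.

**Step 3: matching a neighbourhood.** Cut $b$ off between $I_{7.5}$ and $I_8$. Let $\eta$ be a cut-off equal to one near the origin. For $\delta=R^{-C}$, the map

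$$(t,y)\mapsto\big(t+\eta(y/\delta)\,b(t)\cdot y,\ y\big)$$

is a moderate coordinate map. Following it by the maps of Step 2 gives a short $h$ with the same value and derivative as $\phi$ on $I_{7.5}\times\{0\}$.

For $t\in I_{7.5}$ and $|y|\le1$, the difference $v=h^{-1}\phi-\mathrm{Id}$ satisfies $|v|\le R^C|y|^2$ and $\|Dv\|\le R^C|y|$. Choose $\zeta$ supported in $I_{7.5}$ and equal to one on $I_{7.25}$. For a smaller $\delta=R^{-C}$, the map

$$e=\mathrm{Id}+\zeta(t)\eta(y/\delta)v$$

has $\|De-I\|\le1/2$, so it is short by Corollary 3.1. The required diffeomorphism is $g_1^{-1}he\,g_0$. ∎

### 5.2. Conjugating maps supported in thin slabs

**Lemma 5.2.** *There is $\rho_0=R^{-C}$, depending only on the constants of $\psi$, with the following property. Let $f$ be a moderate coordinate map in the direction $e_j$, supported in $[-10,10]^d\cap\{z_j\in J\}$. If $J$ is a finite union of disjoint closed intervals of length at most $\rho_0$, then $\psi f\psi^{-1}$ is short.*

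*Proof.* **Step 1: straightening $\psi$ on separated balls.** Let $\rho=R^{-C}$ be small, and let $Z$ be any finite $10\rho$-separated set in a ball of fixed radius. We construct a short $g$ such that $g\psi$ is a homothety on $\psi^{-1}(q+\rho B)$ for each $q\in Z$.

Using the polar decomposition of $D\psi^{-1}(q)$, write

$$\psi^{-1}(q+\xi)=\psi^{-1}(q)+e^{K_q}S_q\big(\xi+v_q(\xi)\big).$$

Here $K_q$ is skew-symmetric with $\|K_q\|\le\pi$, the matrix $S_q$ is positive definite, and $v_q$ vanishes to second order at zero.

Let $\eta$ be radial, equal to one on $3B$ and supported in $4B$. Let $\beta$ be smooth and nondecreasing, equal to zero on $[0,2]$ and one on $[3,\infty)$. Around all $q\in Z$ simultaneously, apply in turn

$$\begin{aligned}
\xi&\mapsto\xi+\eta(\xi/\rho)v_q(\xi),\\
\xi&\mapsto\beta(|\xi|/\rho)\,\xi+\lambda\eta(\xi/\rho)S_q\xi,\\
\xi&\mapsto\exp\big(\eta(\xi/\rho)K_q\big)\xi,
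\end{aligned}$$

where $\lambda=R^{-C}$. Each map is the identity for $|\xi|\ge4\rho$.

For small $\rho$, the derivative of the first map is within $1/2$ of $I$. The derivative of the second is symmetric and at least $\lambda S_q$ on $3\rho B$, and is within $1/2$ of $I$ elsewhere if $\lambda$ is small. The third is the $n_0$-th power of the map with $K_q$ replaced by $K_q/n_0$, whose derivative is within $1/2$ of $I$ for a fixed large $n_0$.

By Corollary 3.1, the composition $g$ is short. For $|\xi|\le\rho$ it satisfies

$$g(q+\xi)=q+\lambda\big(\psi^{-1}(q+\xi)-\psi^{-1}(q)\big),$$

as required.

**Step 2: fragmentation.** Take the partition of unity from Proposition 3.1, at scale $\rho_0$, in the coordinates other than $z_j$. Let $\zeta_l$ be its sum over the $l$-th parity class, and put

$$f_l=\mathrm{Id}+(\zeta_1+\dots+\zeta_l)(f-\mathrm{Id}).$$

These are moderate coordinate maps, and $f$ is the product of the $2^{d-1}$ maps $f_lf_{l-1}^{-1}$. We may therefore assume that $f$ is supported in disjoint invariant boxes of diameter at most $C\rho_0$.

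Choose $\rho_0$ so that the image of each box under $\psi$ lies in a ball $q+\rho B$ with $q\in(\rho/d)\mathbb Z^d$. Sort the boxes by the class of $q$ modulo $10\rho\mathbb Z^d$. Then $f$ is the product of its restrictions $f'$ to boundedly many classes of boxes.

For each class, take $g$ from Step 1. Since $g\psi$ is a homothety on each box, $(g\psi)f'(g\psi)^{-1}$ is a moderate coordinate map. It is short, and hence so is $\psi f'\psi^{-1}$. ∎

### 5.3. Proof of the main theorem

**Proposition 5.1.** *For $d\ge4$, every moderate diffeomorphism supported in $B$ is short on $B$.*

*Proof.* Take $\rho_0$ from Lemma 5.2 and a moderate $N\ge\max\{2/\rho_0,d\}$. Use the function $\chi$, classes $Z_i$ and cubes $Q_p$ of Proposition 3.1, and put $P_i=Z_i\cap\{|p|\le2\}$. Let $S^t$ be the flow of a fixed smooth field on $\mathbb R$ that equals one on $[-6,6]$ and is supported in $(-7,7)$. Define

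$$T_i(x,y)=\big(S^{t_i(y)}(x),y\big),\qquad t_i(y)=4\sum_{p\in P_i}\chi(N(y-p)).$$

These are moderate coordinate maps. Their product $T$ satisfies $T^{-1}(B)=B-4e_1$. As in (3.2),

$$\psi=\Big(\prod_i\psi T_i\psi^{-1}\Big)T^{-1}\quad\text{on }B.$$

It remains to show that each $\psi T_i\psi^{-1}$ is short.

Lemma 5.1 gives a short $g$ that equals $\psi$ within a distance $\delta=R^{-C}<1/N$ of $[-7,7]\times P_i$. For $2\le j\le d$, let $t$ range over the values of $z_j$ on these segments. Choose a moderate diffeomorphism $\kappa_j$ of $\mathbb R$, supported in the disjoint intervals $[t-\frac7{8N},t+\frac7{8N}]$, that maps $[t-\frac3{4N},t+\frac3{4N}]$ into $[t-\frac\delta d,t+\frac\delta d]$.

Let $c_j$ replace $z_j$ by $z_j+\zeta\cdot(\kappa_j(z_j)-z_j)$. Here $\zeta$ is a cut-off in the other variables, equal to one on $[-8,8]^{d-1}$ and supported in $[-9,9]^{d-1}$. Put $c=c_2\cdots c_d$. Then $c$ is short by Proposition 3.1, and $\psi c\psi^{-1}$ is short by Lemma 5.2.

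The support of $T_i$ lies in the tubes $[-7,7]\times Q_p$. Hence $cT_ic^{-1}$ is supported where $g=\psi$, and

$$\psi T_i\psi^{-1}=(\psi c\psi^{-1})^{-1}\ g\,(cT_ic^{-1})\,g^{-1}\ (\psi c\psi^{-1}).$$

Every factor on the right is short. ∎

*Proof of Theorem 2.1.* Let $\psi$ be a target and $R=R(\psi)$. Extend it to $\mathbb R^d$ with $C^{m+1}$ norm at most $CR$. For some $\delta=R^{-C}$, the extension satisfies

$$|\psi(z)-\psi(z')|\ge|z-z'|/(2R)\quad\text{on }(1+3\delta)B.$$

For $|z-z'|\le R^{-2}/C$ this follows from Taylor's theorem. For other pairs it follows by comparison with the nearest points of $B$.

Let $\Psi$ be a mollification at a much smaller scale $R^{-C}$. It is a moderate map that embeds $(1+3\delta)B$. The $C^{m+1}$ bounds for $\Psi$ and its inverse do not depend on that scale. We can thus arrange that $h=\Psi^{-1}\psi$ maps $B$ into $(1+\delta)B$ and satisfies Lemma 3.2(1). It suffices to show that $\Psi$ is short on $(1+\delta)B$.

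We extend $\Psi$ by Palais's argument. Let $L$ be its affine Taylor polynomial at zero, and let $\lambda=R^{-C}$. Cutting off $L^{-1}\Psi-\mathrm{Id}$ gives a moderate diffeomorphism $e$, supported in $3\lambda B$, with $Le=\Psi$ on $2\lambda B$.

Let $c$ be a radial moderate diffeomorphism supported in $(1+2\delta)B$ and equal to $z\mapsto\lambda z$ on $(1+\delta)B$. Extend $\Psi c\Psi^{-1}$ by the identity. Then

$$\widehat\Psi=(\Psi c\Psi^{-1})^{-1}Le\,c$$

is a moderate diffeomorphism. It equals $\Psi$ on $(1+\delta)B$ and equals $L$ outside a moderate ball.

After a dilation, Proposition 5.1 applies to $L^{-1}\widehat\Psi$. Hence $\psi=\widehat\Psi h$ is short on $B$, and Lemma 3.1 completes the proof. ∎

## 6. Applications

### 6.1. Residual layers close to the identity

Take $\mathcal F$ to be all $1$-Lipschitz fields, so that $m=1$. Sample approximating flows at equally spaced times and pass to the limit, as in Section 4.2. For $d\ge4$, every $C^2$ target then has an exact factorisation on $B$,

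$$\psi=(\mathrm{Id}+v_n)\cdots(\mathrm{Id}+v_1),\qquad \operatorname{Lip}(v_j)\le\frac{C\log R(\psi)}n,$$

for every $n\ge\log R(\psi)$. The target $z\mapsto z/R$ shows that this order is optimal. Theorem 2.2 shows that no such bound holds in the plane.

### 6.2. Transport maps

Let $d\ge2$. Suppose that a target extends to $\mathbb R^d$ with $\|D\psi\|_{C^m}\le R$ and $\xi\cdot D\psi\,\xi\ge|\xi|^2/R$. Mollification preserves both bounds, so Corollary 3.1 and Lemmas 3.1 and 3.2 give $\mathbf C_{\mathcal F}(\psi)\le C\log R$. This covers optimal transport maps with smooth uniformly convex potentials, also in dimensions two and three.

### 6.3. Auxiliary coordinates and dimension three

If $\psi$ is a target in dimension $d\le3$, then $(z,z')\mapsto\frac12(\psi(z),z')$ is a target in $\mathbb R^4$ of comparable size. Padding the state to dimension four, with a linear read-out, therefore gives time $O(\log R)$. For the twists (4.2) with fixed profile, the time falls from order $n$ to order $\log n$.

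We do not know whether Theorem 2.1 holds for $d=3$ without padding. The hypothesis $d\ge4$ is used only in Lemma 5.1, so it would suffice to straighten framed arcs of polynomial complexity in $\mathbb R^3$ by short maps.
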